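# Pauli Statistics Can Be Learned with $3^N$ Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography of an $N$-qubit state with single-qubit measurements takes $10^N$ copies, up to polynomial factors. We ask how many copies are needed merely to predict what such measurements will show. For every state, the outcome distributions of all $3^N$ Pauli bases can be learned from $3^N\mathrm{poly}(N/\varepsilon)$ adaptive Pauli measurements, and the base $3$ is optimal. At inverse-polynomial accuracy, non-adaptive schemes need $4^N$ copies. To predict every product basis, Pauli measurements need $4^N$ copies even with adaptivity, while general single-qubit measurements need between $3.03^N$ and $10^{N/2}$. Thus adaptivity and non-Pauli axes, neither of which changes the exponent of tomography, both give exponential savings for prediction.

## 1 Introduction

In quantum tomography one measures $n$ copies of an unknown $N$-qubit state $\rho$ and outputs an estimate within trace distance $\varepsilon$. The cost is $\Theta(4^N/\varepsilon^2)$ with entangled measurements [HHJ+17, OW16] and $\Theta(8^N/\varepsilon^2)$ with single-copy measurements [CHL+23]. Pauli measurements achieve $O(10^N/\varepsilon^2)$ [Yu20, ADLY25a]. Acharya, Dharmavarapu, Liu and Yu [ADLY25b] proved that every adaptive single-qubit scheme needs $\Omega(10^N/(\sqrt N\varepsilon^2))$ copies.

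Their hard states perturb the maximally mixed state along Pauli observables of weight at least $0.9N$. In every Pauli basis, these states give outcomes within $O(\varepsilon\,3^{-0.45N})$ of uniform. A laboratory limited to Pauli measurements therefore pays $10^N$ for features that hardly affect any distribution it can sample. This suggests a different question.

> How many copies does it take to predict the outcome distribution of **every Pauli basis**?

Learning the $3^N$ distributions one at a time costs $6^N$, and linear inversion costs $4^N$. On the other hand, detecting a single biased Pauli observable of full weight already costs $3^N$. The question extends to all axes.

> Are non-adaptive Pauli measurements still near-optimal for predicting **every product basis**?

### 1.1 Our results

Let $d=2^N$. A product basis is a tuple $u=(u_1,\dots,u_N)$ of unit vectors in $\mathbb R^3$. Its projectors and outcome distribution are

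$$\Pi_{u,x}=\bigotimes_{j=1}^N\frac{I+x_j\,u_j\cdot\vec\sigma}{2},\qquad q_u^\rho(x)=\operatorname{Tr}[\rho\,\Pi_{u,x}],\qquad x\in\{\pm1\}^N.$$

Let $\mathcal A$ be the set of all product bases and $\mathcal P$ the set of $3^N$ Pauli bases. A scheme *predicts* $\mathcal B\subseteq\mathcal A$ if, for every $\rho$, it outputs with probability at least $0.9$ a state $\hat\rho$ with

$$D_{\mathcal B}(\rho,\hat\rho):=\max_{u\in\mathcal B}\|q_u^\rho-q_u^{\hat\rho}\|_1\le\varepsilon .$$

Throughout, $c,C>0$ denote universal constants, $N\ge C$, $\varepsilon\le c$, and $\Lambda=N\log(N/\varepsilon)$.

**Theorem 1.** Adaptive Pauli measurements predict $\mathcal P$ with $O(N^4\,3^N/\varepsilon^3)$ copies. Every adaptive single-qubit scheme that predicts $\mathcal P$ needs $\Omega(3^N/\varepsilon^2)$ copies.

So polynomially many shots per setting suffice on average, although each setting has $2^N$ outcomes and $\rho$ is arbitrary.

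**Theorem 2.** Non-adaptive Pauli measurements predict $\mathcal A$ with $O(\Lambda\,4^N/\varepsilon^2)$ copies. For $\varepsilon\le c/\sqrt N$, at least $\Omega(4^N/(\sqrt N\varepsilon^2))$ copies are needed by

- (a) every non-adaptive single-qubit scheme that predicts $\mathcal P$;
- (b) every adaptive Pauli scheme that predicts $\mathcal A$.

**Theorem 3.** Adaptive single-qubit measurements predict $\mathcal A$ with

$$O\!\left(\frac{\Lambda^2\,10^{N/2}}{\varepsilon^2}+\frac{N\Lambda^2\,8^{N/2}}{\varepsilon^4}\right)$$

copies. For $\varepsilon\le c/\sqrt N$ they need $\Omega(\kappa^N/\varepsilon^2)$ copies, where

$$\kappa=\max_{0\le\mu\le1}\frac{1+\mu}{\int_0^1\sqrt{\mu^2+t^4}\,dt}>3.03 .$$

The table gives the base of the exponential at accuracy $\varepsilon=1/N$.

| Goal | Non-adaptive single-qubit | Adaptive Pauli | Adaptive single-qubit |
|---|---|---|---|
| Trace distance [Yu20, ADLY25b] | 10 | 10 | 10 |
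| All product bases | **4** | **4** | **between 3.03 and 3.17** |
| All Pauli bases | **4** | **3** | **3** |

We do not determine the one entry given as an interval, nor the exact dependence on $\varepsilon$ in Theorem 1. We count copies only and make no claim about running time.

### 1.2 Our techniques

**Fit, check, repeat.** We keep a list of bases not yet predicted. A *fit* produces predictions that are very accurate on most of the list. A *check* then identifies the accurate ones, using one data set for all bases. The list shrinks by a constant factor in each round.

**Heavy and light outcomes.** For Pauli bases, we estimate the few outcomes of large probability one by one. We estimate the others through a matrix regression, whose noise is small because those outcomes are unlikely.

**Checking along arbitrary axes.** One measurement along random axes is a noisy sample from every product basis at once. We design an unbiased estimator that follows the posterior under the current prediction. We also prove that a quadratic test built from it is sound without any variance assumption.

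**Hiding the basis.** All our hard states are diagonal in a product basis. The three lower-bound exponents $3$, $\kappa$ and $4$ come from different choices of this basis and of the Fourier weights.

### 1.3 Related works

Distances induced by restricted measurements were studied in [MWW09]. The closest learning problem is that of Gong and Aaronson [GA23], who predict $M$ measurements with $K$ outcomes from $\tilde O(K\log^2M\log d/\varepsilon^4)$ copies. Their measurements are entangled across copies. For single-qubit schemes, the best bound we know of is the $4^N$ that follows routinely from classical shadows [HKP20]. That upper bound in Theorem 2 and the lower bound in Theorem 1 (compare [CCHL21]) are standard, and we include them for completeness.

Single-qubit mixedness testing in trace distance costs $\tilde\Theta(10^{N/2}/\varepsilon^2)$ [ADLY26]. By Theorem 1, learning all Pauli statistics of an arbitrary state is exponentially cheaper than that test. Goldar et al. [GQZ+26] separate adaptive from non-adaptive Pauli tomography on a structured family. Our separations concern the worst case over all states.

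Several ingredients are borrowed.

- The fits use the matrix Dantzig selector [CP11] and online state learning [ACH+18, BKF20]. Predicting most measurements drawn from a distribution goes back to [Aar07].
- Estimating single outcomes is a form of direct fidelity estimation [FL11] and population recovery [PSW17].
- The Pauli check is precision sampling [AKO11]. Grewal et al. [GGH+26] use similar multiscale sampling for Frobenius distance.
- The general check follows the $\chi^2$-versus-$\ell_1$ approach of [ADK15]. Tuning shadow estimators to a prior state appears in [ILP+23]. Lemma 12 is in the spirit of Hoffmann-Jørgensen inequalities for U-statistics [GZ92].
- Our adaptive lower bound builds on the posterior-mean method of [ACL+22] and the measurement parametrization of [ADLY25b].

**Organization.** Sections 2 and 3 give intuition, and Section 4 collects tools. Section 5 proves all lower bounds. Section 6 gives the algorithm for Pauli bases, and Section 7 treats arbitrary axes.

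## 2 Why three?

Write $q_u=q_u^\rho$ and $x^S=\prod_{j\in S}x_j$. For a function $f$ on $\{\pm1\}^N$, let

$$\hat f(S)=\sum_xf(x)x^S,\qquad \|f\|_*^2=\sum_S\hat f(S)^2=d\sum_xf(x)^2\ \ge\ \|f\|_1^2 .$$

The *correlator* $\hat q_u(S)$ is the expectation of $\bigotimes_{j\in S}u_j\cdot\vec\sigma$.

### 2.1 Linear inversion gives $1+3$

Measure in a uniformly random Pauli basis, and let $v_j$ be the Bloch vector of the $j$th outcome. Then $\prod_{j\in S}3\,u_j\cdot v_j$ is an unbiased estimate of $\hat q_u(S)$ with second moment $3^{|S|}$. Averaging over $n$ copies gives an estimate $p_u$ with

$$\mathbb E\|p_u-q_u\|_*^2\le\frac1n\sum_S3^{|S|}=\frac{4^N}{n}.\tag{1}$$

### 2.2 Two costs that meet at three

Call an outcome heavy if its probability is above roughly $\theta$, and ignore polynomial factors. One outcome probability can be estimated with variance $(9/8)^N$ per copy, and a basis has at most $1/\theta$ heavy outcomes. Making their total $\|\cdot\|_*$ error small thus costs $2^N(9/8)^N/\theta$ copies.

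Regression on the light outcomes, for a typical basis in a given list, will cost $4^N\theta$ copies. At $\theta=(3/4)^N$ both costs equal

$$\left(4\cdot2\cdot\tfrac98\right)^{N/2}=3^N.$$

## 3 Why is it technically nontrivial?

The regression is accurate only for most bases, and we must find the exceptions. Even an identity test for one distribution on $2^N$ outcomes takes $2^{N/2}$ samples, so testing the bases separately costs more than $4^N$. The tests must share data.

The tests must also tolerate the error of the fit. Tolerant testing in $\ell_1$ is almost as costly as learning [VV11], so the fit has to be accurate in a stronger sense than the final goal requires.

Finally, $\rho$ need not be close to maximally mixed. For arbitrary axes, the usual quadratic statistic has second moment $10^N$ on a uniform distribution but $12^N$ on a point mass. Retuning it to the prediction repairs this when the prediction is right. We then need a separate argument to reject wrong predictions.

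## 4 Preliminaries

### 4.1 Measurements

As in [ADLY25b], a single-qubit scheme measures each copy with a tensor product of qubit POVMs. In an adaptive scheme this product may depend on the outcomes of earlier copies. All schemes may be randomized. The elements of a qubit POVM have the form

$$w_o(I+r_o\cdot\vec\sigma),\qquad w_o\ge0,\quad |r_o|\le1,\quad\sum_ow_o=1,\quad\sum_ow_or_o=0 .$$

### 4.2 Probabilistic tools

Besides the inequalities of Hoeffding, Chernoff, Doob and Pinsker, we use the following facts.

- **Matrix Bernstein** [Tro12]. If $Y_1,\dots,Y_m$ are i.i.d. $d\times d$ matrices with $0\preceq Y_i\preceq I$ and $\|\mathbb EY_1^2\|_{\rm op}\le v$, their average $\bar Y$ satisfies $\Pr[\|\bar Y-\mathbb EY_1\|_{\rm op}\ge\zeta]\le2d\exp(-m\zeta^2/(2v+2\zeta/3))$.
- **Khintchine** [Sza76]. For uniform signs $z$, we have $\mathbb E|\sum_i a_iz_i|\ge\|a\|_2/\sqrt2$.
- **Talagrand** [Tal95]. If $F$ is convex and $L$-Lipschitz, then for uniform signs $z$, $\Pr[F(z)\le\mathbb EF-t]\le Ce^{-ct^2/L^2}$.
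- **Burkholder–Rosenthal** [Bur73]. A martingale with $M_0=0$ and increments $\Delta_t$ satisfies $\mathbb E\max_tM_t^4\le C\,\mathbb E[(\sum_t\mathbb E_{t-1}\Delta_t^2)^2+\sum_t\Delta_t^4]$.
- **Median trick.** Given $k$ independent estimates in a normed space, each within $r$ of the truth with probability $3/4$, one can select an estimate within $3r$ with probability $1-e^{-ck}$.

### 4.3 Nets and rounds

Changing one axis from $u_j$ to $u_j'$ changes $q_u$ by at most $|u_j-u_j'|$ in $\ell_1$. Taking an $\varepsilon/(4N)$-net on each sphere gives a set $\mathcal U\subset\mathcal A$ with

$$\log|\mathcal U|=O(\Lambda),\qquad D_{\mathcal A}\le D_{\mathcal U}+\varepsilon/2.\tag{2}$$

**Lemma 4.** Let $\mathcal B$ be finite and $R=\lceil\log_2(100|\mathcal B|)\rceil$. Suppose a *round*, given a nonempty list $L\subseteq\mathcal B$, accepts a subset $L'\subseteq L$ and outputs functions $p_u$ for $u\in L'$, such that

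1. $\mathbb E|L'|\ge|L|/2$;
2. with probability at least $1-1/(100R)$, every $u\in L'$ has $\|p_u-q_u\|_1\le\varepsilon/4$.

Then $R$ rounds yield $\hat\rho$ with $D_{\mathcal B}(\rho,\hat\rho)\le\varepsilon/2$ with probability at least $0.98$.

*Proof.* Start with $L=\mathcal B$ and delete the accepted bases after each round. The expected final length is at most $1/100$. So with probability at least $0.98$, every basis receives a prediction with error at most $\varepsilon/4$. Output any state within $\varepsilon/4$ of all these predictions; $\rho$ is one such state. ∎

## 5 The hard cases: hiding the basis

**Definition 5.** Let $\alpha\le1/8$, and let $s_S\ge0$ be weights on the nonempty sets $S\subseteq[N]$ with $\sum_Ss_S=\alpha^2$. For uniform signs $z=(z_S)$, put

$$f_z(y)=\sum_Sz_S\sqrt{s_S}\,y^S,\qquad y\in[-1,1]^N .$$

Call $z$ *valid* if $\|f_z\|_\infty\le1/2$. Set $\rho_{u,z}=\frac1d\sum_x(1+f_z(x))\Pi_{u,x}$ for valid $z$, and $\rho_{u,z}=I/d$ otherwise.

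Since $f_z$ is multilinear, its extrema are at vertices, and Hoeffding's inequality gives

$$\beta:=\Pr[\|f_z\|_\infty>1/4]\le2d\,e^{-1/(32\alpha^2)} .$$

Thus $\beta\le100^{-N}$ when $\alpha\le c/\sqrt N$. If only one weight is nonzero, then $\beta=0$. With $L^1$ taken over the uniform measure on $\{\pm1\}^N$, Parseval and Khintchine give

$$\|f_z\|_{L^1}\le\alpha,\qquad\mathbb E_z\|f_z\|_{L^1}\ge\alpha/\sqrt2.\tag{3}$$

Consider a product POVM with outcome $(o_1,\dots,o_N)$, and put $y_j=u_j\cdot r_{o_j}$. For valid $z$, the likelihood ratio of $\rho_{u,z}$ against $I/d$ is $1+f_z(y)$. Under $I/d$, the $y_j$ are independent and centered, with variances $v_j=\sum_ow_o(u_j\cdot r_o)^2$ computed from the $j$th POVM. Write $v(S)=\prod_{j\in S}v_j$. An outcome law with likelihood ratio $1+\sum_Sm_Sy^S$ then satisfies

$$\mathrm{KL}\le\chi^2=\sum_Sm_S^2\,v(S).\tag{4}$$

Below, $P_0$ is the law of the transcript under $I/d$. All divergences are conditioned on the scheme's random seed.

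### 5.1 Learning the signs costs $4^N$

*Proof of the lower bounds in Theorem 2.* Let $k=\lceil3N/4\rceil$, $\ell=\binom Nk$ and $\alpha=2\varepsilon$. Put $s_S=\alpha^2/\ell$ for $|S|=k$, and $s_S=0$ otherwise.

For (a), draw $u$ uniformly from $\mathcal P$. The measurements are independent of $u$, so $\mathbb E\,v(S)\le3^{-k}$. For (b), take every $u_j=(1,1,1)/\sqrt3$. Then every Pauli measurement has $v(S)=3^{-k}$. In both cases, the chain rule and (4) give

$$I(z;\text{transcript}\mid u)\le\mathbb E_{u,z}\,\mathrm{KL}(P_{u,z}\|P_0)\le n\alpha^23^{-k},$$

where $P_{u,z}$ is the law of the transcript under $\rho_{u,z}$.

For any fixed $g$, the map $z\mapsto\|f_z-g\|_{L^1}$ is convex and $\alpha/\sqrt\ell$-Lipschitz. Its mean is at least $\alpha/\sqrt2$, by (3), the triangle inequality and the symmetry $z\mapsto-z$. Hence $\Pr_z[\|f_z-g\|_{L^1}\le\alpha/2]\le Ce^{-c\ell}$.

A successful scheme achieves this event with probability at least $0.9-\beta$, using $g=d\,q_u^{\hat\rho}-1$. Data processing, applied to the indicator of the event, shows that the mutual information is $\Omega(\ell)$. Therefore $n=\Omega(\ell\,3^k/\varepsilon^2)$. By Stirling's formula, $\ell\,3^k=\Omega(4^N/\sqrt N)$. ∎

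### 5.2 Finding the basis

**Proposition 6.** Let $0\le\mu\le1$. Let $u_1,\dots,u_N$ be i.i.d. unit vectors such that $u\in\mathcal B$ always. Put

$$J=\sup_{|r|\le1}\mathbb E\sqrt{\mu^2+(u_1\cdot r)^4},\qquad K=\frac{1+\mu}J .$$

For $\varepsilon\le c/\sqrt N$, every adaptive single-qubit scheme that predicts $\mathcal B$ needs $\Omega(K^N/\varepsilon^2)$ copies. If $\mu=0$, this holds for all $\varepsilon\le c$.

*Proof.* Take $\alpha=7\varepsilon$ and $s_S\propto\mu^{N-|S|}$, with $0^0=1$. Then $s_S\le2\alpha^2\mu^{N-|S|}/(1+\mu)^N$. Suppose that $n\le\zeta^2K^N/(2\alpha^2)$ for a small constant $\zeta$. Since $J\ge1/3$, we have $K\le6$, and so $n\alpha^2\beta\le\zeta^2$.

**Halting.** Let $v_t(S)$ be the value of $v(S)$ for the $t$th measurement, and define

$$V_t(S)=\sum_{i\le t}v_i(S),\qquad W_t=\Big(\sum_Ss_S^2V_t(S)^2\Big)^{1/2}.$$

Given $u$, the value $W_t$ is known before the $t$th measurement is made. The *halted* scheme makes only trivial measurements from the first $t$ with $W_t>\zeta$ onward.

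Under $P_0$, the original transcript is independent of $u$. For each qubit POVM, Jensen's inequality gives $\mathbb E_{u_j}\sqrt{\mu^2+v_j^2}\le J$. By the triangle inequality,

$$\mathbb EW_n\le\frac{2\alpha^2}{(1+\mu)^N}\sum_t\mathbb E\prod_j\sqrt{\mu^2+v_{t,j}^2}\le2n\alpha^2K^{-N}\le\zeta^2 .$$

So under $P_0$, halting occurs with probability at most $\zeta$ on average over $u$.

**The halted scheme learns little.** Fix $u$ and work with the halted scheme, for which $W_n\le\zeta$ always. Let $\bar P_u=\mathbb E_zP_{u,z}$. By the chain rule and (4),

$$\mathrm{KL}(\bar P_u\|P_0)\le\sum_S\mathbb E\sum_tv_t(S)\,m_{t-1}(S)^2.$$

Here the expectation is under $\bar P_u$, and $m_t(S)$ is the posterior mean of $\sqrt{s_S}\,z_S\mathbf 1\{z\text{ valid}\}$ after $t$ outcomes.

Fix $S$. By Jensen's inequality, we may also condition this mean on the other signs $z_{-S}$. Except with probability $\beta$, both completions of $z_{-S}$ are valid. The exceptional case contributes at most $ns_S\beta$.

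In the remaining case, let $M_t$ be the posterior mean of $z_S$ given $z_{-S}$ and $t$ outcomes. This is a martingale with $M_0=0$. By Bayes' rule,

$$M_t-M_{t-1}=(1-M_{t-1}^2)\,\sqrt{s_S}\,y^S/\varphi,$$

where $\varphi\ge1/2$ is the predictive likelihood ratio of the $t$th outcome. The increment is at most $2\sqrt{s_S}$ in absolute value and has conditional variance at most $2s_Sv_t(S)$. Writing $V=V_n(S)$, Burkholder–Rosenthal gives $\mathbb E\max_tM_t^4\le Cs_S^2\,\mathbb E[V^2+V]$. By Cauchy–Schwarz,

$$\mathbb E\sum_tv_t(S)M_{t-1}^2\le\mathbb E\big[V\max_tM_t^2\big]\le Cs_S\,\mathbb E[V^2+V].$$

Multiply by $s_S$ and sum over $S$. Since $W_n\le\zeta$, which also implies $s_SV_n(S)\le\zeta$, we get

$$\mathrm{KL}(\bar P_u\|P_0)\le C(\zeta^2+\zeta\alpha^2)+n\alpha^2\beta=O(\zeta).$$

**Conclusion.** Let $E$ be the event that the original scheme outputs $\hat\rho$ with $D_{\mathcal B}(\hat\rho,I/d)\le\varepsilon$. It has probability at least $0.9$ under $I/d$. By the halting bound and Pinsker's inequality, it has probability at least $0.9-O(\sqrt\zeta)$ under a random $\rho_{u,z}$.

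On the other hand, (3) shows that with probability at least $0.58$, $z$ is valid and $\|f_z\|_{L^1}>2\varepsilon$. For such $z$, a successful output is outside $E$. So $E$ has probability at most $1-0.9\cdot0.58<0.5$, a contradiction for small $\zeta$. ∎

*Proof of the lower bounds in Theorems 1 and 3.* Uniform Pauli axes with $\mu=0$ give $K=3$. Uniform axes on the sphere give $J=\int_0^1\sqrt{\mu^2+t^4}\,dt$, and the best $\mu$ gives $K=\kappa$. Finally,

$$J\le\frac13+\mu^{3/2}\int_0^\infty\big(\sqrt{1+t^4}-t^2\big)\,dt=\frac13+\frac{\Gamma(1/4)^2}{6\sqrt\pi}\,\mu^{3/2}.$$

The last constant is below $1.2361$, so $\mu=0.04$ gives $\kappa>3.03$. ∎

## 6 It is three!

### 6.1 Fitting most of the list

**Lemma 7.** Given $L\subseteq\mathcal P$ and $\eta\le1$, one can use $O(N3^N/\eta^3)$ Pauli measurements to find functions $p_u$ such that, with probability at least $0.99$,

$$\frac1{|L|}\sum_{u\in L}\|p_u-q_u\|_*^2\le\eta^2 .$$

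*Proof.* Let $\theta=\eta(3/4)^N$ and $\tau^2=\eta^2\theta/(2d)$, so that $\tau\le\theta$.

**Heavy outcomes.** Measure in a uniformly random Pauli basis $b$, obtaining $x'$. For a target $(u,x)$, form the product over $j$ of $\frac32x_jx_j'$ if $b_j=u_j$, and of $\frac34$ otherwise. The identities

$$\tfrac13\cdot\tfrac32\,x_j\,u_j\cdot\vec\sigma+\tfrac23\cdot\tfrac34\,I=\tfrac12(I+x_j\,u_j\cdot\vec\sigma),\qquad\tfrac13\cdot\tfrac94+\tfrac23\cdot\tfrac9{16}=\tfrac98$$

show that this product has mean $q_u(x)$ and second moment $(9/8)^N$ for every state. By the median trick,

$$O\big(N(9/8)^N/\tau^2\big)=O(N3^N/\eta^3)$$

copies give estimates $\tilde q_u(x)$ of all $6^N$ probabilities within $\tau$, with probability $0.995$. Assume this holds.

Let $H_u=\{x:\tilde q_u(x)\ge2\theta\}$. Then $q_u\ge\theta$ on $H_u$, so $|H_u|\le1/\theta$. Outside $H_u$ we have $q_u\le3\theta$. Set $p_u=\tilde q_u$ on $H_u$. These outcomes contribute at most $d\tau^2/\theta=\eta^2/2$ to $\|p_u-q_u\|_*^2$.

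**Light outcomes.** Define the linear map

$$\Phi(A)=\frac1{|L|}\sum_{u\in L}\sum_{x\notin H_u}\operatorname{Tr}[A\,\Pi_{u,x}]\,\Pi_{u,x}.$$

Measure a fresh copy in a uniformly random $u\in L$, obtaining $x$, and put $Y=\mathbf 1\{x\notin H_u\}\,\Pi_{u,x}$. Then

$$\mathbb EY^2=\mathbb EY=\Phi(\rho)\preceq3\theta I.$$

Let $\zeta=\eta^2/(8d)\le\theta$. By matrix Bernstein, the average $\bar Y$ of $O(N\theta/\zeta^2)=O(N3^N/\eta^3)$ samples is within $\zeta$ of $\Phi(\rho)$ in operator norm, with probability $0.995$.

Choose a state $\omega$ minimizing $\|\Phi(\omega)-\bar Y\|_{\rm op}$, so that $\|\Phi(\rho-\omega)\|_{\rm op}\le2\zeta$. Set $p_u=q_u^\omega$ outside $H_u$. The average contribution of these outcomes is

$$d\operatorname{Tr}[(\rho-\omega)\,\Phi(\rho-\omega)]\le d\,\|\rho-\omega\|_1\cdot2\zeta\le\eta^2/2.\qquad∎$$

### 6.2 Checking every basis at once

The idea is to assign the $2^N$ correlators of $u$ to $2^N$ different bases, each measured to an independently chosen precision.

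**Lemma 8.** Given functions $p_u$ for $u\in L\subseteq\mathcal P$ and $\gamma\le1$, there is a test with $O(N^33^N/\gamma^2)$ Pauli measurements that, with probability $1-e^{-\Omega(N)}$, accepts every $u$ with $\|p_u-q_u\|_*\le\gamma/16$ and rejects every $u$ with $\|p_u-q_u\|_*\ge\gamma$.

*Proof.* Let $\lambda=\gamma^2/(32C_1N)$, for a constant $C_1$ fixed below. For each $b\in\mathcal P$, draw $U_b$ independently and uniformly from $(0,1)$, and put $t_b=\lambda\max(U_b,1/d)$. Measure $\lceil CN/t_b\rceil$ copies in basis $b$. By Hoeffding's inequality, with probability $1-2^{-N}$, every empirical correlator of every basis $b$ has error at most $\sqrt{t_b}/2$.

The sum $\sum_b\lambda/t_b$ has mean $3^N(1+\ln d)$ and variance at most $2d\,3^N$. It exceeds twice its mean with probability $e^{-\Omega(N)}$, in which case we reject everything without measuring. This gives the stated number of copies.

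Fix $u$. For $S\subseteq[N]$, let $b(S)$ agree with $u$ on $S$ and use the cyclically next Pauli axis elsewhere. These bases are distinct, so the thresholds $t_S=t_{b(S)}$ are independent. Moreover, $\hat q_{b(S)}(S)=\hat q_u(S)$. We thus have an estimate $\tilde\delta_S$ of $\delta_S=\hat q_u(S)-\hat p_u(S)$ with error at most $\sqrt{t_S}/2$. Define

$$\psi(a,t)=\mathbf 1\{a\ge t\}\max(a,\lambda),\qquad Z_u=\sum_S\psi(\tilde\delta_S^2,t_S).$$

If $\tilde\delta_S^2\ge t_S$, then $\tilde\delta_S^2\le4\delta_S^2$. If $\delta_S^2/4\ge t_S$, then $\tilde\delta_S^2\ge\delta_S^2/4$. Since $\psi$ is nondecreasing in $a$,

$$\sum_S\psi(\delta_S^2/4,t_S)\le Z_u\le\sum_S\psi(4\delta_S^2,t_S).$$

For fixed $a$, the variable $\psi(a,t_S)$ equals $a$ if $a\ge\lambda$, and $0$ if $a<\lambda/d$. In between, it is $\lambda$ times a Bernoulli variable of mean $a/\lambda$. So for fixed $a_S\ge0$ with sum $A$, the sum $\sum_S\psi(a_S,t_S)$ has mean in $[A-\lambda,A]$. By Chernoff's bound, for a suitable $C_1$ it lies in $[A/2-C_1N\lambda,\ 2A+C_1N\lambda]$ with probability $1-10^{-N}$.

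A union bound now gives, for all $u\in L$,

$$\frac18\|p_u-q_u\|_*^2-\frac{\gamma^2}{32}\le Z_u\le8\|p_u-q_u\|_*^2+\frac{\gamma^2}{32}.$$

Accept $u$ when $Z_u\le\gamma^2/16$. ∎

### 6.3 Putting things together

*Proof of the upper bound in Theorem 1.* A round runs Lemma 7 with $\eta=\varepsilon/128$ and then Lemma 8 with $\gamma=\varepsilon/4$. When the fit succeeds, Markov's inequality shows that at least $3/4$ of the list has $\|\cdot\|_*$ error at most $2\eta=\gamma/16$. Both conditions of Lemma 4 therefore hold, with $R=O(N)$. The total number of copies is

$$O\!\left(\frac{N^2\,3^N}{\varepsilon^3}+\frac{N^4\,3^N}{\varepsilon^2}\right).\qquad∎$$

## 7 Beyond the Pauli axes

*Proof of the upper bound in Theorem 2.* Apply (1) and the median trick to $O(\Lambda)$ groups of $O(4^N/\varepsilon^2)$ copies. With probability $0.9$, this predicts every $u\in\mathcal U$ within $\varepsilon/4$. Output a state within $\varepsilon/4$ of all the predictions, and use (2). ∎

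It remains to prove the upper bound in Theorem 3. Replacing each outcome string by uniform signs with probability $1/2$ simulates the state $(\rho+I/d)/2$. A prediction $p$ for that state gives the prediction $2p-1/d$ for $\rho$, with twice the error. So from now on we assume $\rho\succeq I/(2d)$.

**Definition 9.** Let $\delta\le1/2$. A distribution $p\ge1/(2d)$ is *$\delta$-good* for $q$ if

$$\sum_{x:\ |q(x)-p(x)|>\delta p(x)}|q(x)-p(x)|\le\frac\delta{\sqrt d}.$$

Splitting the outcomes according to this condition shows that a $\delta$-good $p$ satisfies

$$\chi^2(q\|p)\le3\delta^2,\qquad q\le2p+e\ \text{ for some }e\ge0\text{ with }\sum_xe(x)\le d^{-1/2}.\tag{5}$$

### 7.1 A multiplicative fit

**Lemma 10.** Given $L\subseteq\mathcal U$ and $\delta=\Theta(\varepsilon)$, one can use $O(N\Lambda d^{3/2}/\delta^4)$ copies to find a state $\omega\succeq I/(2d)$ such that $q_u^\omega$ is $\delta$-good for $q_u$ on at least a $0.98$ fraction of $L$ in expectation.

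*Proof.* Start from $\omega_1=I/d$ and run $T=\lceil1600N\sqrt d/\delta^2\rceil$ steps. In step $t$, draw $u$ uniformly from $L$ and measure $O(d\Lambda/\delta^2)$ copies in that basis, obtaining the empirical distribution $\tilde q$. Define the convex set

$$\mathcal K_t=\{\text{states }\omega\succeq I/(2d):\ |\tilde q(x)-q_u^\omega(x)|\le\tfrac\delta{10}\,q_u^\omega(x)\text{ for all }x\}.$$

Let $\omega_{t+1}$ minimize the quantum relative entropy $\mathsf D(\,\cdot\,\|\omega_t)$ over $\mathcal K_t$, or equal $\omega_t$ if this set is empty. Since $q_u\ge1/(2d)$, Chernoff's bound shows that $\rho\in\mathcal K_t$ for all $t$ with probability $0.99$. Assume this holds.

Write $q$, $p$ and $p'$ for the distributions of $\rho$, $\omega_t$ and $\omega_{t+1}$ in basis $u$. First-order optimality of $\omega_{t+1}$, data processing and Taylor's theorem give

$$\mathsf D(\rho\|\omega_t)-\mathsf D(\rho\|\omega_{t+1})\ge\mathsf D(\omega_{t+1}\|\omega_t)\ge\mathrm{KL}(p'\|p)\ge\sum_x\frac{(p'(x)-p(x))^2}{2\max(p(x),p'(x))}.$$

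Both $\rho$ and $\omega_{t+1}$ lie in $\mathcal K_t$, so $|p'-q|\le\delta q/4$ pointwise. At an outcome with $|q-p|>\delta p$, we have $\max(p,q)\le1.5|q-p|/\delta$. At such an outcome it follows that

$$|p'-p|\ge|q-p|/2,\qquad\max(p,p')\le2|q-p|/\delta,$$

so its summand is at least $\delta|q-p|/16$.

Hence a step in which $p$ is not $\delta$-good lowers the relative entropy by at least $\delta^2/(16\sqrt d)$. No step increases it, and $\mathsf D(\rho\|I/d)\le N$. So there are at most $T/100$ such steps.

Output $\omega_t$ for a uniformly random $t\le T$. The basis of step $t$ is uniform in $L$ and independent of $\omega_t$. The expected fraction of $L$ on which the output is not good is therefore at most $0.01+0.01$. ∎

### 7.2 An estimator that follows the posterior

Measure each qubit along an independent uniformly random axis, and let $r_j$ be the Bloch vector of its outcome. For any basis $u$, put $y_j=u_j\cdot r_j$. Averaging over rotations about the axes $u_j$ shows that $y$ has density

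$$\sum_xq_u(x)\prod_j\frac{1+x_jy_j}2\qquad\text{on }[-1,1]^N.$$

So $y$ is distributed as if we drew $x\sim q_u$ and then drew the $y_j$ independently with densities $(1+x_jy_j)/2$. The same measurement serves every $u$.

**Lemma 11.** Let $p\ge1/(2d)$ be a known distribution, and let $y$ be generated as above from $x\sim q$. There is a vector $\xi(y)\in\mathbb R^d$, depending only on $p$ and $y$, such that

1. $\|\mathbb E\xi\|^2=\chi^2(q\|p)$;
2. $\|\xi\|\le2\cdot10^{N/2}$ always;
3. $\|\mathbb E\,\xi\xi^{\mathsf T}\|_{\rm HS}\le6\cdot10^{N/2}$ if $p$ is $\delta$-good for $q$.

*Proof.* Let $a_j$ be the conditional mean of $x_j$ given $y_1,\dots,y_{j-1}$, computed as if $x\sim p$. Define

$$g_j=3y_j-\frac{a_j}2(3y_j^2-1),\qquad\Gamma_S=\prod_{j\in S}g_j,\qquad G(x)=\frac1d\sum_S\Gamma_Sx^S,\qquad\xi=\frac{G-p}{\sqrt p}.$$

Since $\sum_xG(x)=1$, the vector $\xi$ is the projection of $G/\sqrt p$ orthogonal to $\sqrt p$. Together with Parseval and $p\ge1/(2d)$, this shows that $\xi=A\Gamma$ for a fixed matrix $A$ with $\|A\|_{\rm op}^2\le2$.

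If $y_j$ has conditional density $(1+by_j)/2$ given the past, direct integration gives

$$\mathbb Eg_j=b,\qquad\mathbb Eg_j^2=3-\tfrac45a_jb+\tfrac15a_j^2.\tag{6}$$

**Mean.** Given $x$, we have $b=x_j$. Integrating from the last coordinate to the first gives $\mathbb E[\Gamma_S\mid x]=x^S$. Hence $\mathbb EG=q$, which proves (1) of the lemma.

**Norm.** Put $z_j=a_jy_j$. We have $|g_j|\le3-z_j$, because

$$3-z_j\mp g_j=(1\mp y_j)\Big(3-\frac{a_j}2(3y_j\pm1)\Big)\ge0 .$$

So $1+g_j^2\le10-6z_j+z_j^2\le10e^{-0.6z_j}$. The last step uses $e^s\ge1+s+s^2/2+s^3/6$ and $|z_j|\le1$.

When $x\sim p$, the density of $y$ relative to the uniform measure is $\prod_j(1+z_j)$. It is at least $1/2$, because $p$ dominates half of the uniform distribution. Thus $e^{\sum_jz_j}\ge1/2$, and

$$\|\Gamma\|^2=\prod_j(1+g_j^2)\le2\cdot10^N.$$

This proves (2) of the lemma.

**Second moment.** Let primes denote an independent sample. Then

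$$\|\mathbb E\,\Gamma\Gamma^{\mathsf T}\|_{\rm HS}^2=\mathbb E\prod_j(1+g_jg_j')^2 .$$

When $x\sim p$, we have $b=a_j$ in (6). The conditional mean of the $j$th factor is then

$$1+2a_ja_j'+\big(3-\tfrac35a_j^2\big)\big(3-\tfrac35a_j'^2\big)\le10 .$$

When $x$ is fixed, (6) bounds it by $1+2+4^2=19$. The Hilbert–Schmidt norm is monotone on positive semidefinite matrices, so (5) gives

$$\|\mathbb E_q\,\Gamma\Gamma^{\mathsf T}\|_{\rm HS}\le2\cdot10^{N/2}+2^{-N/2}\,19^{N/2}\le3\cdot10^{N/2}.$$

This proves (3) of the lemma. ∎

### 7.3 Soundness without a variance bound

Lemma 11 controls the second moment only when the prediction is good. For other predictions we use the following lemma, whose second part needs only boundedness.

**Lemma 12.** Let $\xi$ be a random vector with $\|\xi\|\le B$, mean $\nu$, and $\Sigma=\mathbb E\,\xi\xi^{\mathsf T}$. Let $S_k$ and $S_l'$ be the partial sums of two independent sequences $(\xi_i)$ and $(\xi_i')$ of i.i.d. copies of $\xi$. Put $M=\max_{k,l\le m}|\langle S_k,S_l'\rangle|$.

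- (a) $\mathbb EM\le3m^2\|\nu\|^2+6m\|\Sigma\|_{\rm HS}$.
- (b) If $\Pr[M\le t]\ge1/4$, then $m^2\|\nu\|^2\le C_0(t+B^2)$ for a universal constant $C_0$.

*Proof.* (a) Write $S_k=k\nu+\tilde S_k$, and likewise for $S_l'$. Applying Doob's $L^2$ inequality in each index gives $\mathbb E\max_{k,l}|\langle\tilde S_k,\tilde S_l'\rangle|\le4m\|\Sigma\|_{\rm HS}$. Each of the two cross terms has expected maximum at most

$$2m\|\nu\|\sqrt{m\|\Sigma\|_{\rm HS}}\le m^2\|\nu\|^2+m\|\Sigma\|_{\rm HS}.$$

The remaining term is at most $m^2\|\nu\|^2$.

(b) We may assume $\|\nu\|\ge6B/m$. For $\|w\|\le B$, let $\tau(w)$ be the first $l$ with $|\langle w,S_l'\rangle|>2t$, or $\infty$ if there is none. Put $h_l(w)=\langle w,S'_{\min(l,\tau(w))}\rangle$, so that $|h_l(w)|\le2t+B^2$. Averaging over a fresh copy $\xi$ only, define

$$\pi_l=\Pr_\xi[\tau(\xi)\le l],\qquad H_l=\mathbb E_\xi\,h_l(\xi).$$

Both are functions of $\xi_1',\dots,\xi_l'$, and $\pi_0=H_0=0$.

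With probability at least $1/8$, the primed sequence satisfies $\Pr[M\le t\mid\xi']\ge1/8$. Fix such a sequence. On the event $M\le t$, every $i\le m$ has $\tau(\xi_i)>m$. Hence $(1-\pi_m)^m\ge1/8$, and $\pi_l\le3/m$ for all $l\le m$.

On the same event, the walk $k\mapsto\sum_{i\le k}h_l(\xi_i)$ equals $\langle S_k,S_l'\rangle$ and stays in $[-t,t]$ for $m$ steps. Stop this walk when it leaves $[-t,t]$ or at time $m$. The expected stopping time is at least $m/8$, and the final position has absolute value at most $3t+B^2$. Wald's identity gives

$$|H_l|\le Q:=8(3t+B^2)/m\qquad\text{for all }l\le m.$$

Now let the primed sequence be random again. Let $T$ be the first $l$ with $\pi_l>3/m$ or $|H_l|>Q$, or $T=m$ if there is none. This is a stopping time, and we have just shown that $\mathbb ET\ge m/8$. The increments of $H$ are

$$H_l-H_{l-1}=\langle\nu_l,\xi_l'\rangle,\qquad\nu_l=\mathbb E_\xi[\xi\,\mathbf 1\{\tau(\xi)\ge l\}],$$

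where $\nu_l$ depends only on $\xi_1',\dots,\xi_{l-1}'$. For $l\le T$ we have $\|\nu_l-\nu\|\le B\pi_{l-1}\le\|\nu\|/2$. So each increment up to time $T$ has conditional mean at least $\|\nu\|^2/2$ and absolute value at most $2B\|\nu\|$. Therefore

$$\frac{m\|\nu\|^2}{16}\le\mathbb EH_T\le Q+2B\|\nu\|.$$

Solving this quadratic inequality for $m\|\nu\|$ proves the claim. ∎

### 7.4 Putting things together

*Proof of the upper bound in Theorem 3.* Let $\gamma=\varepsilon/8$ and $\delta=c\gamma$, and put

$$m=\lceil C\,10^{N/2}/\gamma^2\rceil,\qquad t=\frac{m^2\gamma^2}{4C_0}.$$

A round first applies Lemma 10 to the current list and sets $p_u=q_u^\omega$. It then measures $2m$ fresh copies along random axes. For each $u$ in the list, it forms the vectors of Lemma 11 and tests whether the statistic $M$ of Lemma 12 is at most $t$.

If $p_u$ is $\delta$-good, then (5), Lemma 11 and Lemma 12(a) give

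$$\mathbb EM\le9m^2\delta^2+36m\,10^{N/2}\le t/4$$

for small $c$ and large $C$. So the test passes with probability at least $3/4$.

Conversely, if the test passes with probability at least $1/4$, then Lemma 12(b) gives

$$\|p_u-q_u\|_1^2\le\chi^2(q_u\|p_u)\le\frac{\gamma^2}4+\frac{4C_0\,10^N}{m^2}\le\gamma^2 .$$

Repeat the test $O(\Lambda)$ times, and accept $u$ if it passes a majority of them. With probability at least $1-1/(100R)$, all good predictions are accepted and all accepted predictions have error at most $\gamma$. Undoing the mixing with $I/d$ raises this error to at most $\varepsilon/4$.

Lemma 4 therefore applies to $\mathcal U$ with $R=O(\Lambda)$, and (2) extends the guarantee to $\mathcal A$. Each round uses $O(\Lambda\,10^{N/2}/\varepsilon^2+N\Lambda\,8^{N/2}/\varepsilon^4)$ copies, which proves the theorem. ∎
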